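\documentclass[aps,preprint,amsmath,amssymb]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\arcsinh}{\operatorname{arcsinh}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Necessary and sufficient conditions for critical statistics\\
in the tails of unitary ensembles with a fixed weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study unitary random matrix ensembles in the tail scaling $x=N^{\alpha}u$,
for an arbitrary $N$-independent weight measure $\mu$ with finite moments and
unbounded support. We prove that the eigenvalues converge, up to a bounded
dilation, to a critical (theta function) process with parameter $\gamma>0$ if
and only if, under the normalized measures $|x|^p\mu$ with $p\to\infty$, the
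variance of $\ln|x|$ tends to $\gamma/4$ and the mean sign of $x$ converges.
For locally bounded potentials we also give the necessary and sufficient
condition for locally uniform convergence of the two-level kernel. For
symmetric tails we evaluate the limit for every $\gamma$. For even potentials
that are convex and $C^2$ in $\ln|x|$, we obtain the sine kernel when the
second derivative in $\ln|x|$ diverges and is regularly varying in $x$ with
index less than one, and a rigid lattice when it is bounded and tends to zero.
\end{abstract}

\maketitle

\section{Introduction}

The usefulness of the Wigner--Dyson ensembles rests on universality. Take
$N\times N$ hermitian matrices with a regular, strongly confining potential
$V$, and a variable in which the mean density of eigenvalues is one. In the
bulk, the two-level kernel then tends to
\be
K^G(\zeta,\eta)=\frac{\sin\pi(\zeta-\eta)}{\pi(\zeta-\eta)} .
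\ee
This was first found from the Hermite polynomials \cite{mehta}, but it needs no
solvable structure \cite{lubinsky}. At a fixed point of the spectrum, even
necessary and sufficient conditions are available \cite{elw}.

Much less is known when $V$ grows only like $\ln^2|x|$. Muttalib, Chen, Ismail
and Nicopoulos \cite{mcin} solved one such model by $q$-Hermite polynomials,
$q=e^{-\gamma}$. Their theta function kernel reduces for small $\gamma$ to the
`critical' kernel
\be\label{KC}
K^C(\zeta,\eta)=\frac{\gamma}{2\pi}\,
\frac{\sin\pi(\zeta-\eta)}{\sinh[\gamma(\zeta-\eta)/2]} .
\ee
Correlations between eigenvalues of opposite sign were discussed in
\cite{canali}, and the crystalline structure of such spectra in \cite{bbp}. On
the half line, the exact bulk kernel for the log-normal weight is known from
the Stieltjes--Wigert polynomials \cite{forrester,takahashi}.

For densities with a power law tail, Cizeau and Bouchaud (CB) \cite{CB}
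proposed the scaling
\be\label{CB}
x=N^{\alpha}u,\qquad N\to\infty,\qquad \alpha>0 .
\ee
Muttalib and Ismail \cite{MI} applied it to the potential
\be\label{MIV}
V(x)=\frac{2}{\gamma}\arcsinh^2x .
\ee
From the asymptotics of the $q^{-1}$-Hermite polynomials, and keeping the
leading terms for $\gamma\ll\pi^2$, they obtained the density $1/\gamma u$ and,
after unfolding, the kernel (\ref{KC}). They left other power laws open. Choi
and Muttalib \cite{choi} later studied $V\propto(\arcsinh|x|)^{1+\lambda}$
numerically, and proposed critical behavior for all $\lambda>0$ in a
semiclassical regime. Rigorous results exist for $V=|x|^{\delta}$ with
$\delta<1$ \cite{km,ckm}. To our knowledge, however, the published rigorous
derivations of critical statistics in these ensembles all start from explicitly
known $q$-polynomials. They do not say which weights are critical.

In this work we answer that question for all $N$-independent weight measures
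with finite moments and unbounded support. No density or symmetry is assumed.
The CB limit is critical exactly when the variance of $\ln|x|$ under the weight
tilted by $|x|^p$ has a finite positive limit and the mean sign converges. For
an even, locally bounded potential, the kernel itself converges locally
uniformly to the critical one exactly when
\be\label{C1}
V(xy)+V(x/y)-2V(x)\longrightarrow\frac{4}{\gamma}\ln^2y\qquad(x\to+\infty),
\ee
locally uniformly in $y>0$. Here `critical' refers to the exact theta function
process defined below, of which (\ref{KC}) is the small $\gamma$ form, and
convergence is understood up to an $N$-dependent phase. The results hold for
every $\gamma>0$. For even potentials that are convex and sufficiently regular
in $\ln|x|$, we also find the limits on both sides of the critical class.

Section II sets up the model, Sec.~III proves sufficiency, Sec.~IV proves
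necessity, and Sec.~V treats the noncritical cases. The theorems are collected
in Sec.~VI.

\section{The model}

Let $\mu$ be a positive measure on $\R$, independent of $N$, with finite
moments and unbounded support. The eigenvalues have the joint law
\be\label{jpd}
C_N\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^N\mu(dx_i).
\ee
They form a determinantal process relative to $\mu$, with kernel
$k_N(x,y)=\sum_{n<N}P_n(x)P_n(y)$, where the $P_n$ are the orthonormal
polynomials. We write $\mathcal P_N$ for the corresponding projection. The mean
counting measure $\rho_N=k_N(x,x)\mu$ increases with $N$. If $\mu=e^{-V}dx$,
the two-level kernel is $K_N(x,y)=e^{-[V(x)+V(y)]/2}k_N(x,y)$.

We shall use the following fact \cite{hkpv}. In a determinantal process with a
projection kernel, the number of points in a set of finite mean occupation is
distributed as a sum of independent Bernoulli variables. Their parameters are
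the eigenvalues of the kernel restricted to that set. Throughout, $c$ and $C$
denote positive constants independent of $N$.

\subsection{The critical process}

Fix $\gamma>0$ and an asymmetry parameter $\kappa\in[-1,1]$. On two copies of
the line, labeled by $\tau=\pm1$, consider
\be
g_j(\tau,\zeta)=\tau^j\Big(\frac{1+\kappa\tau}{2}\Big)^{1/2}
\Big(\frac{2\gamma}{\pi}\Big)^{1/4}e^{-\gamma(\zeta-j/2)^2},\qquad j\in\Z .
\ee
Their Gram matrix $T$ has entries $e^{-\gamma(j-l)^2/8}$, multiplied by
$\kappa$ when $j-l$ is odd. It is a Toeplitz matrix with symbol
$\frac{1+\kappa}{2}\vartheta(\omega)+\frac{1-\kappa}{2}\vartheta(\omega+\pi)$,
where $\vartheta(\omega)=\sum_de^{-\gamma d^2/8+id\omega}$. Poisson summation
gives $\vartheta>0$, so $T\ge c$. The projection on the closed span of the
$g_j$ therefore has the kernel
\be\label{calK}
\mathcal K(\tau,\zeta;\tau',\eta)=\sum_{j,l\in\Z}(T^{-1})_{jl}\,
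g_j(\tau,\zeta)\,g_l(\tau',\eta).
\ee
We call the determinantal process $\mathcal X_{\gamma,\kappa}$ with this kernel
the \emph{critical process}. The case $\kappa=1$ is the Stieltjes--Wigert bulk
process, and $\kappa=0$ is the case relevant to (\ref{MIV}).

The law of $\mathcal X_{\gamma,\kappa}$ is invariant under
$\zeta\to\zeta+1/2$. Counting both signs, its mean number of points per period
is $(T^{-1}T)_{00}=1$. Functions in the span are analytic in $\zeta$. Hence the
kernel restricted to a bounded $\zeta$-interval has infinitely many nonzero
eigenvalues, all smaller than one. In particular, such an interval contains
exactly two points with positive probability.

We say that the ensemble is \emph{critical at the scale} $R_N\to\infty$, with
parameters $\gamma,\kappa$, if there are phases $\phi_N\in[0,1]$ for which the
points
\be\label{unfold}
(\tau_i,\zeta_i)=\Big(\sgn x_i,\ \frac1\gamma\ln\frac{|x_i|}{R_N}+\phi_N\Big),
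\qquad x_i\neq0,
\ee
converge in law to $\mathcal X_{\gamma,\kappa}$ in the vague topology.

\subsection{The condition on the weight}

Put
\be
m(p)=\int|x|^pd\mu,\qquad M(p)=\ln m(p),\qquad
S(p)=\frac{1}{m(p)}\int\sgn(x)|x|^pd\mu .
\ee
For $p>0$, $M'(p)$ and $M''(p)>0$ are the mean and variance of $\ln|x|$ under
$|x|^p\mu/m(p)$. Our condition is
\be\label{M}
M''(p)\to\gamma/4,\qquad S(p)\to\kappa\qquad(p\to\infty).
\ee
We need a local form of it, in the spirit of the limit theory of exponential
families \cite{bkr}. Let $\nu$ be the law of $\tau e^t$, where $t$ is a
centered Gaussian of variance $\gamma/4$ and $\tau$ is an independent sign of
mean $\kappa$. We claim that (\ref{M}) is equivalent to the existence of real
$\tilde p(s)$ and $Z(s)>0$ such that, in the variable $u=e^{-s}x$,
\be\label{L}
Z(s)^{-1}|x|^{\tilde p(s)}\mu(dx)\longrightarrow\nu(du)
\quad\text{vaguely on }\R\setminus\{0\},\quad s\to\infty .
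\ee

Assume (\ref{M}). Define $p(s)$ by $M'(p)=s$, and let $\nu_s$ be
$|x|^{p(s)}\mu/m(p(s))$ in the variable $u$. For real $r$,
\[
\int|u|^rd\nu_s=e^{M(p+r)-M(p)-rM'(p)}\to e^{\gamma r^2/8}.
\]
Inserting $\sgn u$ multiplies the integral by $S(p+r)\to\kappa$. The continuity
theorem for Laplace transforms, applied on each half line, gives
$\nu_s\to\nu$ weakly. This proves (\ref{L}).

For the converse, note first that tilts are asymptotically unique. If
$\lambda_s\to\nu$ and $C_s|u|^{r_s}\lambda_s\to C|u|^r\nu$ vaguely, with $C>0$,
then $r_s\to r$ and $C_s\to C$. Indeed, the ratio of the masses of two
separated annuli keeps $r_s$ bounded, and one then passes to subsequences.

Now assume (\ref{L}). Comparing $s$ with $s+1$ gives
$\tilde p(s+1)-\tilde p(s)\to4/\gamma$. For integers $l$, let $I_l(p)$ be the
integral of $|x|^p$ against $\mu$ over $l\le\ln|x|<l+1$. For large $l$,
(\ref{L}) gives $I_{l\pm2}(\tilde p(l))\le CI_l(\tilde p(l))$. Bounding
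$|x|^{p-\tilde p(l)}$ by its values at the ends of the two annuli, we get
\[
I_{l\pm2}(p)\le Ce^{-|p-\tilde p(l)|}I_l(p)
\qquad\text{when }\pm(\tilde p(l)-p)\ge0 .
\]
Iteration outward from a large integer $s$ and its neighbors yields
$I_l(\tilde p(s))\le Ce^{-c(l-s)^2}Z(s)$ for all $l\ge l_0$, with $l_0$ fixed.
The region $|x|<e^{l_0}$ contributes at most $CI_{l_0}(p)$ to $m(p)$ for every
$p>0$. These tail bounds and (\ref{L}) give
\[
\frac{e^{-rs}}{Z(s)}\int(\sgn x)^n|x|^{\tilde p(s)+r}d\mu\to
\kappa^ne^{\gamma r^2/8},\qquad n=0,1,
\]
along integers $s$, locally uniformly in complex $r$. We may therefore
differentiate in $r$. Since $\tilde p(s)\to\infty$ with bounded gaps, (\ref{M})
follows.

\subsection{The condition on the potential}

Let $\mu=e^{-V}dx$ with $V$ measurable and locally bounded, and let
$|\kappa|<1$. We supplement (\ref{C1}) by
\be\label{C2}
V(-x)-V(x)\to\ln\frac{1+\kappa}{1-\kappa}\qquad(x\to+\infty).
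\ee
We claim that (\ref{C1}) and (\ref{C2}) imply (\ref{M}), and that the density
of $\nu_s$ then tends to that of $\nu$ locally uniformly on
$\R\setminus\{0\}$.

Fix $h\ge1$ and $\epsilon>0$. On $[s-h,s+h]$, let $E$ be the difference between
$t\mapsto V(e^t)-2t^2/\gamma$ and its chord. By (\ref{C1}), its second
differences are at most $\epsilon$ in modulus for large $s$. Every point of the
interval is midway between an endpoint, where $E=0$, and another point of the
interval. Thus $2\sup|E|\le\sup|E|+\epsilon$, and $\sup|E|\le\epsilon$. It
follows that, locally uniformly in $t$,
\be\label{b}
V(e^{s+t})-V(e^s)-b(s)t\to\frac{2t^2}{\gamma},\qquad
b(s)=\frac{V(e^{s+1})-V(e^{s-1})}{2}.
\ee
With (\ref{C2}), this is (\ref{L}) for $\tilde p=b-1$, with locally uniform
convergence of the densities. Hence (\ref{M}) holds. Uniqueness of tilts gives
$p(s)=b(s)-1+o(1)$ and the rest of the claim.

\section{The two-level kernel}

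In this section we assume (\ref{M}) and find the limit of the kernel. We work
with the normalized monomials $e_j(x)=x^j/\sqrt{m(2j)}$, whose Gram matrix can
be treated by the finite section method for Toeplitz operators \cite{bs}.

\subsection{The Gram matrix}

For $j,l\ge0$, the Gram matrix of the $e_j$ in $L^2(\mu)$ is
\be
G_{jl}=\exp\big[M(j+l)-\tfrac12M(2j)-\tfrac12M(2l)\big],
\ee
multiplied by $S(j+l)$ when $j+l$ is odd. Since $M$ is convex on $[0,\infty)$
and $M''\ge c$ on $[1,\infty)$, we have $|G_{jl}|\le e^{-c(j-l)^2}$. By
(\ref{M}), $G_{jl}-T_{jl}\to0$ along each diagonal. So $G$ is a compact
perturbation of the restriction of $T$ to $j,l\ge0$. As $G\ge0$ and $T\ge c$,
the matrix $G$ is bounded below provided that it is injective.

Suppose that $Ga=0$ with $a\in\ell^2$. Then $f=\sum a_je_j$ vanishes in
$L^2(\mu)$. Because $M(p)\ge cp^2-C$, the series also defines an entire
function with $|f(z)|\le Ce^{C\ln^2(2+|z|)}$, which must vanish on the support
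of $\mu$. If $f\not\equiv0$, Jensen's formula on the circle of radius $r^2$
allows only $O(\ln r)$ zeros in $|z|\le r$. But by (\ref{L}), the number of
support points in $e^l\le|x|<e^{l+1}$ tends to infinity with $l$. Hence $a=0$.

We conclude that $G\ge c$. The same bound holds for every principal section
$G_N=(G_{jl})_{j,l<N}$. Consequently
\be\label{riesz}
k_N(x,y)=\sum_{j,l<N}(G_N^{-1})_{jl}\,e_j(x)e_l(y),\qquad
\mathcal P_N\le C\sum_{j<N}e_j\otimes e_j .
\ee

\subsection{The scaling limit}

Let $R_N\to\infty$, $s=\ln R_N$ and $p=p_N=p(s)$. Suppose that
\be\label{range}
2N-p_N\to\infty .
\ee
Since $p_N\sim(4/\gamma)\ln R_N$, this includes the CB scaling for every
$\alpha$. Write $p=2k+4\phi_N$, with $k$ an even integer and $0\le\phi_N<1$. It
suffices to treat subsequences on which $\phi_N\to\phi$.

For $x=R_Nu$, $\tau=\sgn u$ and $r=2j-4\phi_N$, we have
\be\label{ej}
\frac{\sqrt{m(p)}}{|x|^{p/2}}\,e_{k+j}(x)
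=\tau^j|u|^{r/2}\,e^{-[M(p+r)-M(p)-rM'(p)]/2}.
\ee
For each fixed $j\in\Z$, this tends to
\[
f_j(u)=\tau^j|u|^{j-2\phi}e^{-\gamma(j-2\phi)^2/4}.
\]
The bracket in (\ref{ej}) is at least $cr^2$ whenever $p+r\ge0$ and $p\ge2$.
Set the entries (\ref{ej}) equal to zero outside $0\le k+j<N$. They then
converge in $\ell^2(\Z)$, uniformly for $u$ in compact subsets of
$\R\setminus\{0\}$.

Shift the indices of $G_N$ by $k$ in the same way, and extend it by the
identity to $\ell^2(\Z)$. Since $k\to\infty$ and $N-k\to\infty$, these matrices
converge strongly to $T$. They are uniformly bounded below, so their inverses
converge strongly to $T^{-1}$. Equation (\ref{riesz}) now gives
\be\label{klim}
\frac{m(p)}{|xy|^{p/2}}\,k_N(x,y)\to\sum_{j,l}(T^{-1})_{jl}f_j(u)f_l(v),
\qquad x=R_Nu,\quad y=R_Nv,
\ee
locally uniformly for $u,v\ne0$.

The left side of (\ref{klim}) is the kernel of the process relative to $\nu_s$,
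and $\nu_s\to\nu$. Each term in the Fredholm series for the Laplace functional
therefore converges, and Hadamard's inequality dominates the series. In the
variable $\zeta=\gamma^{-1}\ln|u|+\phi$, the product of $f_j$ with the square
root of the density of $\nu$ is exactly $g_j$. Hence the ensemble is critical
at the scale $R_N$.

Under (\ref{C1}) and (\ref{C2}), the densities of $\nu_s$ converge locally
uniformly as well. Then (\ref{klim}) gives
\be\label{Klim}
\gamma\sqrt{|xy|}\,K_N(x,y)\to\mathcal K(\tau,\zeta;\tau',\eta)
\ee
locally uniformly, where $(\tau,\zeta)$ and $(\tau',\eta)$ correspond to $x$
and $y$ as in (\ref{unfold}).

The range (\ref{range}) cannot be enlarged. By (\ref{riesz}) and Markov's
inequality,
\[
\rho_N(|x|>R_N)\le C\sum_{j<N}\frac{m(2j+1)}{R_N\,m(2j)}
\le C\sum_{j<N}e^{M'(2j+1)-M'(p_N)} .
\]
This stays bounded along any subsequence on which $2N-p_N$ is bounded above.
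The critical process, however, has infinite mean occupation on $\zeta>1$.

\subsection{Closed form for symmetric tails}

Let $\kappa=0$, and let $\theta_1,\dots,\theta_4$ be the Jacobi theta functions
\cite{ww} with nome $Q=e^{-2\pi^2/\gamma}$. The $g_j$ with even $j$ are
orthogonal to those with odd $j$, so
\[
\mathcal K=\tfrac12\big[\Lambda(\zeta,\eta)
+\tau\tau'\Lambda(\zeta-\tfrac12,\eta-\tfrac12)\big],
\]
where $\Lambda$ projects on the span of the integer translates of
$e^{-\gamma\zeta^2}$. An orthonormal basis of that span consists of the integer
translates of the function with Fourier transform
$Q^{\omega^2/2}(\sum_lQ^{(\omega+l)^2})^{-1/2}$. Poisson summation over the
translates gives
\[
\Lambda(\zeta,\eta)=\sum_{n\in\Z}Q^{n^2/4}e^{i\pi n(\zeta+\eta)}
\Phi_n(\zeta-\eta),\qquad
\Phi_n(r)=\int\frac{e^{2\pi i\omega r}\,d\omega}
{\sum_{l\in\Z+n/2}Q^{l^2+2l\omega}} .
\]
Here $\Phi_n$ depends only on the parity of $n$, and $\Phi_0(0)=1$. Equal signs
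select the even $n$, and opposite signs select the odd $n$.

The denominator $D(\omega)=\sum_{l\in\Z}Q^{l^2+2l\omega}$ has period
$i\gamma/2\pi$. By the triple product, its zeros in one period strip are the
simple zeros $\omega_l=l+\frac12+i\gamma/4\pi$. The relation
$D(\omega+l)=Q^{-l^2-2l\omega}D(\omega)$ gives
$D'(\omega_l)=(-1)^lQ^{-l^2-l}D'(\omega_0)$. Shifting the contour by one
period, we find that $(1-e^{-\gamma r})\Phi_0(r)$ is a constant times
$e^{-\gamma r/2}\theta_1(\pi r)$. The constant is fixed by $\Phi_0(0)=1$. A
shift of $\omega$ by $1/2$ gives
$\Phi_1(r)=Q^{1/4}e^{-i\pi r}\Phi_0(r-i\pi/\gamma)$. Using
$\theta_1(z-i\pi^2/\gamma)=-iQ^{-1/4}e^{iz}\theta_4(z)$, we obtain
\be\label{theta}
\mathcal K(\tau,\zeta;\tau',\eta)=\frac{\gamma}{2\pi\theta_1'(0)}\times
\begin{cases}
\dfrac{\theta_3(\pi(\zeta+\eta))\,\theta_1(\pi(\zeta-\eta))}
{\sinh[\gamma(\zeta-\eta)/2]},&\tau=\tau',\\[3ex]
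\dfrac{\theta_2(\pi(\zeta+\eta))\,\theta_4(\pi(\zeta-\eta))}
{\cosh[\gamma(\zeta-\eta)/2]},&\tau\ne\tau' .
\end{cases}
\ee

\section{The converse}

We now assume only that the ensemble is critical at the scale $R_N=N^\alpha$
for one $\alpha>0$, and we prove (\ref{L}). The hypothesis concerns eigenvalues
of size comparable to $R_N$. We first bound the number of eigenvalues on all
other scales, and then read off the weight from a conditional distribution.

\subsection{Eigenvalues on other scales}

We shall show that
\be\label{annulus}
\rho_N\big(e^l\le|x|/R_N<e^{l+1}\big)\le C(1+|l|)
\qquad\text{for all }l\in\Z\text{ and all }N .
\ee
The main step is
\be\label{doubling}
(\rho_{2N}-\rho_N)([-R_N,R_N])\le C .
\ee
Its proof is a quantitative version of the classical argument that the limit
circle property does not depend on the spectral parameter \cite{akhiezer}.

A tight family of sums of independent Bernoulli variables has bounded moments
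of every order. So the first two correlation measures of the points
(\ref{unfold}) converge vaguely. For $B=\{R_N\le|x|\le e^\gamma R_N\}$, both
$\rho_N(B)$ and $\rho_{2N}(B)$ therefore tend to $2$, whatever the phases.
Moreover, for large $N$,
\[
\iint_{B\times B}(x-y)^2k_N(x,y)^2\,d\mu\,d\mu\ge cR_N^2 .
\]
Fix a small $\epsilon>0$. The set of $x\in B$ with
$k_{2N}(x,x)>(1+\epsilon^2)k_N(x,x)$ has $\rho_N$-measure $o(1)$. Since
$k_N(x,y)^2\le k_N(x,x)k_N(y,y)$, pairs with a point in this set contribute
$o(R_N^2)$ to the integral.

Rescale so that $R_N=1$. For large $N$, we can then choose $y_0,y_1\in B$ such
that the numbers $v_n^i=P_n(y_i)/\sqrt{k_N(y_i,y_i)}$ satisfy
\[
\sum_{N\le n<2N}(v_n^i)^2\le\epsilon^2\quad(i=0,1),\qquad
\Big|(y_0-y_1)\sum_{n<N}v_n^0v_n^1\Big|\ge c,
\]
with $c$ independent of $\epsilon$. Write
$xP_n=a_{n+1}P_{n+1}+b_nP_n+a_nP_{n-1}$. By the Christoffel--Darboux formula,
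\[
w_n:=a_n(v^0_nv^1_{n-1}-v^0_{n-1}v^1_n)=(y_0-y_1)\sum_{j<n}v_j^0v_j^1 .
\]
Thus $|w_n|\ge c/2$ for $N\le n\le2N$, if $\epsilon$ is small.

Take a real polynomial $\psi=\sum_{N<n<2N-1}\psi_nP_n$, and put
$\chi=(x-y_0)\psi=\sum_{N\le n<2N}\chi_nP_n$. Summation by parts gives
\[
W_n^i:=a_n(\psi_nv^i_{n-1}-\psi_{n-1}v_n^i)
=\sum_{N\le j<n}\big[\chi_j-(y_i-y_0)\psi_j\big]v_j^i ,
\]
and direct substitution gives $w_n\psi_n=v_n^0W_n^1-v_n^1W_n^0$.

The polynomials $\chi$ form a subspace of codimension two in the range of
$\mathcal P_{2N}-\mathcal P_N$. Let $\chi$ run through an orthonormal basis of
this subspace, and let $\Sigma$ be the sum of the corresponding $\|\psi\|^2$.
By the inequalities of Bessel and Cauchy--Schwarz, the sum of $(W_n^i)^2$ over
the basis is at most $C\epsilon^2(1+\Sigma)$. The formula for $w_n\psi_n$ then
gives $\Sigma\le C\epsilon^4(1+\Sigma)$. Hence $\Sigma\le1$ for small
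$\epsilon$. On $[-1,1]$ we have $|\chi|\le(1+e^\gamma)|\psi|$, so the left side
of (\ref{doubling}) is at most $2+(1+e^\gamma)^2$. This proves
(\ref{doubling}), since finitely many $N$ only affect the constant.

To deduce (\ref{annulus}), return to the original scale, and let $n$ be the
least positive integer with $R_n\ge e^{l+1}R_N$. The annulus in (\ref{annulus})
has bounded $\rho_n$-measure. This is trivial if $n=1$. Otherwise the annulus
lies in a fixed compact window at the scale $R_n$. If $n\ge N$, we use
$\rho_N\le\rho_n$. If $n<N$, we apply (\ref{doubling}) to $n,2n,4n,\dots$, at
most $1+\log_2(N/n)\le C(1+|l|)$ times.

\subsection{Recovering the weight}

We use the fact that conditioning (\ref{jpd}) on the points outside a window
gives another ensemble of the same type. For infinite determinantal processes,
this description of conditional measures is due to Bufetov \cite{bufetov}.

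Work in the variable $u=x/R_N$, and write $\mu_N$ for the image of $\mu$. Pass
to a subsequence with $\phi_N\to\phi$. The configuration $X_N=\{u_i\}$ then
converges in law on $\R\setminus\{0\}$ to the image $X$ of the critical process
under $u=\tau e^{\gamma(\zeta-\phi)}$.

Fix a positive integer $h$, and let $A=\{e^{-h}\le|u|\le e^h\}$. Let $d_N$ be
the number of points with $|u_i|<e^{-h}$. For $u\in A$, put
\[
\Pi_N(u)=\prod_{|u_i|<e^{-h}}(1-u_i/u)^2\prod_{|u_i|>e^h}(1-u/u_i)^2 .
\]
By (\ref{annulus}), the mean of $\sum\min(|u_i|,|u_i|^{-1})$ over the points
with $|\ln|u_i||>h'$ tends to zero as $h'\to\infty$, uniformly in $N$. Also,
$X$ has almost surely no point on the boundary of $A$. Hence $\Pi_N$ converges
in law in $C(A)$, jointly with $X_N$, to the same product $\Pi>0$ formed from
$X$.

The number $d_N$ has bounded fluctuations. To see this, let
$Y=\sum_i(1+u_i^2)^{-1}$. By (\ref{annulus}), the mean of $|Y-d_N|$ is bounded.
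The variance of $Y$ is the squared Hilbert--Schmidt norm of
$(1-\mathcal P_N)(1+u^2)^{-1}\mathcal P_N$. This operator has norm at most one,
and rank at most two by polynomial division. So the variance is at most two. If
$n_N$ is the integer part of the mean of $Y$, then $d_N-n_N$ is tight. Note
that $n_N$ does not depend on $h$.

Let $\lambda_N$ be the restriction of $u^{2n_N}\mu_N$ to $A$, normalized to
mass one. Along a further subsequence, $\lambda_N\to\lambda$ weakly, and
$(X_N,\Pi_N,d_N-n_N)$ converges in law to some $(X,\Pi,d)$. Condition on there
being exactly two points in $A$, and on all the other points. By (\ref{jpd}),
the pair, taken in random order, has a law proportional to
\be\label{dlr}
(u-v)^2\,\Pi_N(u)\Pi_N(v)\,(uv)^{2(d_N-n_N)}\,\lambda_N(du)\lambda_N(dv).
\ee

The limit $\lambda$ is not a point mass. Suppose that it were concentrated at
$u_0$, and let $\epsilon_N\to0$ be the $\lambda_N$-mass outside a fixed
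neighborhood of $u_0$. Up to tight random factors, the total mass of
(\ref{dlr}) is at least of order $\epsilon_N$. The part with both points
outside the neighborhood is at most of order $\epsilon_N^2$. So $X$ would
contain $u_0$ whenever it has exactly two points in $A$. This event has
positive probability, whereas $X$ has an absolutely continuous mean measure.

The normalizing constant in (\ref{dlr}) thus has a positive limit, and the
formula passes to the limit. It shows in turn that $\lambda$ has no atoms,
since an atom would belong to $X$ with positive probability. Averaging over
$d$, we find that the law of the pair in $X$, given $\Pi$ and given that there
are two points in $A$, is
\be\label{dlr2}
(u-v)^2\,\Pi(u)\Pi(v)\,F(|uv|)\,\lambda(du)\lambda(dv).
\ee
Here $F$ is a nonzero Laurent series with nonnegative coefficients, which may
depend on $\Pi$.

The derivation of (\ref{dlr2}) used only (\ref{annulus}) and convergence to
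$X$. We apply it a second time, to the ensembles of size $2n$ with weights
$|u|^{-4\phi-2n}\nu$, for even $n$. Their kernels project on the span of the
$g_j$ with $-n\le j<n$. These projections increase to $\mathcal K$, so both
properties hold. The corresponding measures $\lambda_N$ are normalized tilts of
$\nu|_A$ by powers of $|u|$. Their limit has no atoms, so it is again such a
tilt.

The conditional law (\ref{dlr2}) is determined by $X$. Comparing its two
expressions for a typical $\Pi$, we get
\[
F(|uv|)\,\lambda(du)\lambda(dv)=F_0(|uv|)\,\nu(du)\nu(dv)
\quad\text{on }A\times A,
\]
where $F_0$ is a power times a series of the same kind as $F$. Both functions
are positive, so $\lambda=\Psi\nu$ on $A$ with $\Psi>0$. Both series are then
finite almost everywhere on $(e^{-2h},e^{2h})$, and hence analytic there. We
have $\Psi(u)\Psi(v)=(F_0/F)(|uv|)$ almost everywhere. Thus $\Psi$ agrees
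almost everywhere with a smooth function of $|u|$. Take logarithms, and
differentiate once in $\ln|u|$ and once in $\ln|v|$. This shows that $F_0/F$ is
a multiple of a power, and so $\Psi(u)=C|u|^r$ for some real $r$.

By a diagonal argument, we can arrange this for all $h$ at once, necessarily
with the same $r$. Every subsequence therefore has a further subsequence along
which a multiple of $|u|^{2n_N-r}\mu_N$ tends vaguely to $\nu$. In a metric for
the vague topology, the distance from $\nu$ to the family
$\{C|u|^p\mu_N:C>0,\ p\in\R\}$ thus tends to zero. This is (\ref{L}) along
$s=\alpha\ln N$. The gaps of this sequence tend to zero, so (\ref{L}) holds for
all real $s\to\infty$, and (\ref{M}) follows.

\subsection{Recovering the potential}

Suppose now that $\mu=e^{-V}dx$, that $|\kappa|<1$, and that (\ref{Klim}) holds
for $R_N=N^\alpha$ and some phases. The process then converges, so (\ref{M})
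and (\ref{klim}) hold. On the diagonal, the quotient of the left sides of
(\ref{Klim}) and (\ref{klim}) is the density of $\nu_s$ with respect to
$d\zeta$. The limit in (\ref{klim}) is positive there.

Along any subsequence on which both sets of phases converge, the density of
$\nu_s$ therefore converges locally uniformly. Its limit must be the density of
$\nu$, since $\nu_s\to\nu$. So the densities converge locally uniformly along
the whole sequence $s=\alpha\ln N$. Second differences of their logarithms give
(\ref{C1}), and comparison of the two signs gives (\ref{C2}).

\section{Other densities}

In this section $V$ is even and continuous, and $U(s)=V(e^s)$ is convex and
$C^2$, with $U'(+\infty)=\infty$. Note that $U'(-\infty)=0$. The case
$U''\to4/\gamma$ is covered by (\ref{C1}). We now treat $U''\to\infty$ and
$U''\to0$.

\subsection{The sine kernel}

Assume that, as $s\to\infty$,
\be\label{rv}
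U''(s)\to\infty,\qquad U''(s+t)/U''(s)\to e^{\delta t}\ \text{ for all }t,
\qquad0\le\delta<1 .
\ee
Put
\be\label{sigma}
\sigma(x)=c_\delta\,\frac{U''(\ln x)}{x},\qquad
c_\delta=\frac{\tan(\pi\delta/2)}{2\pi\delta}.
\ee
Expressions at $\delta=0$ are understood as limits. Let $R=R_N\to\infty$,
$s=\ln R$ and $L=U''(s)$, and suppose that
\be\label{range2}
[2N-U'(s)]/U''(s)\to\infty .
\ee
We show that, locally uniformly in real $\zeta$ and $\eta$,
\be\label{sine}
\frac{1}{\sigma(R)}K_N\Big(R+\frac{\zeta}{\sigma(R)},
R+\frac{\eta}{\sigma(R)}\Big)\to K^G(\zeta,\eta).
\ee
The proof combines comparison of weights with normal families, two ideas of
Lubinsky \cite{lubinsky}. By the uniform convergence theorem and Potter's bound
\cite{bgt}, the limit in (\ref{rv}) is locally uniform, and the ratio is at
most $Ce^{\delta'|t|}$ when $s$ and $s+t$ are large. We fix
$\delta'\in(\delta,1)$.

We first bound the diagonal from below. Fix $\epsilon\in(0,1)$ and $h>1$. Place
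points $t_j$ at the integer quantiles of the measure
\[
(1-\epsilon)L\,\frac{\sin(\pi\delta/2)}{\pi\delta}\,e^{\delta t}dt
\quad\text{on }[-h,h],
\]
and let $B(t)=\sum_j\ln(e^{2t}+e^{2t_j})$. One more point, placed anywhere on
$\R$, can add any number in $(0,2)$ to $B'(0)$. Adding at most one point, we
may thus assume that $U'(s)-B'(0)=2k$ with $k\in\Z$. Let $J=O(L)$ be the number
of points, and set
\[
E(t)=U(s+t)-U(s)-2kt-B(t)+B(0).
\]
Then $E(0)=E'(0)=0$. Since
$\int e^{\delta t}\sech^2t\,dt=\pi\delta/\sin(\pi\delta/2)$, we have
\[
B''(t)=\sum_j\sech^2(t-t_j)\le(1-\epsilon)Le^{\delta t}+O(1).
\]
So $E''\ge\epsilon Le^{\delta t}/2$ on any fixed interval $|t|\le h'$, for
large $N$. Outside that interval $E''\ge-B''$, and the integral of $B''$ there
is at most $C_hLe^{-2h'}+2$. If $h'$ is large, it follows that $tE'(t)\ge0$ for
all $t$, and hence $E\ge0$. Letting $t\to-\infty$ in $E'$ gives $k\ge0$. By
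(\ref{range2}), $k+J\le N$.

With $y_j=e^{t_j}$, the inequality $E\ge0$ says that $e^{-V(Ru)}$ is at most a
constant times $u^{-2k}\prod_j(u^2+y_j^2)^{-1}$, with equality at $u=1$. Recall
that $k_N(R,R)$ is the maximum of $|P(R)|^2/\|P\|^2$ over polynomials of degree
less than $N$. We test it on $u^k$ times polynomials of degree less than $J$.
After division by $u^k\prod_j(u+iy_j)$, these have the orthonormal basis
\[
\frac{\sqrt{y_j/\pi}}{u+iy_j}\prod_{l<j}\frac{u-iy_l}{u+iy_l}
\]
in $L^2(du)$. Hence $RK_N(R,R)\ge(2\pi)^{-1}\sum_j\sech t_j$. Now use
$\int e^{\delta t}\sech t\,dt=\pi/\cos(\pi\delta/2)$, and let $N\to\infty$,
then $h\to\infty$ and $\epsilon\to0$. We obtain
\be\label{lower}
\liminf K_N(R,R)/\sigma(R)\ge1 .
\ee
The same holds at $R'=R+\eta_N/\sigma(R)$ for bounded $\eta_N$, because $R'$
also satisfies (\ref{range2}) and $\sigma(R')\sim\sigma(R)$.

Next we identify the possible limits of normalized polynomials. Let
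$W(u)=V(Ru)-V(R)-U'(s)\ln|u|$. Integrating $U''$ twice gives
\[
\frac{W(u)}{L}\to W_\delta(u)=\frac{|u|^\delta-1-\delta\ln|u|}{\delta^2},
\qquad0\le W(\pm e^t)\le CLt^2e^{\delta'|t|}.
\]
The range not covered by Potter's bound is harmless here, since $U''$ is
integrable at $-\infty$. The Poisson integral of $|u|^\delta$ at
$re^{i\omega}$, $0<\omega<\pi$, is
$r^\delta\cos[\delta(\omega-\pi/2)]/\cos(\pi\delta/2)$, and $\ln|u|$ is its own
Poisson integral. Taking the normal derivative at $u=1$, we find
$\int W_\delta(v)(v-1)^{-2}dv=2\pi^2c_\delta$.

Let $H$ be the Poisson integral of $W$ in both half planes, with $H=W$ on $\R$,
and put $\ell=R\sigma(R)=c_\delta L$. Then
\be\label{H}
H(1+z/\ell)=\frac{|\mathrm{Im}\,z|}{\pi\ell}
\int\frac{W(v)\,dv}{|v-1-z/\ell|^2}\to2\pi|\mathrm{Im}\,z|
\ee
uniformly for bounded $z$. Indeed, dominated convergence applies on
$|v-1|>\epsilon$. The remaining part is $O(\epsilon)+O(1/L)$, since there
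$W(v)\le CL(|v-1-z/\ell|^2+|z/\ell|^2)$.

For a polynomial $P$ of norm one, put
$F(u)=\sqrt R\,e^{-V(R)/2}u^{-U'(s)/2}P(Ru)$, using the principal branch. In
each half plane, $|F|e^{-H/2}$ is the modulus of a polynomial times an outer
function, and its boundary values have $L^2$ norm one. By Smirnov's theorem
\cite{duren}, this product belongs to the Hardy space. Its $L^2$ norm on every
horizontal line is therefore at most one.

By (\ref{H}), the analytic functions $f(z)=\ell^{-1/2}F(1+z/\ell)$ are locally
bounded in area mean, and so form a normal family. Every limit is entire and
satisfies $\int|f(x+iy)|^2dx\le e^{2\pi|y|}$. It thus lies in the unit ball of
the Paley--Wiener space, whose reproducing kernel is $K^G$.

Finally, take $P=k_N(\cdot,R')/\sqrt{k_N(R',R')}$, with $\eta_N\to\eta$. By
(\ref{lower}), every limit $f$ has $f(\eta)\ge1$. Since $\|f\|\le1$, equality
holds in the Cauchy--Schwarz inequality, and $f=K^G(\cdot,\eta)$. The left side
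of (\ref{sine}) at $(\zeta,\eta_N)$ is $f(\zeta)f(\eta_N)(1+o(1))$, so
(\ref{sine}) follows.

\subsection{The rigid lattice}

Assume instead that $U''$ is bounded and tends to zero at $+\infty$. We unfold
the moduli by $\xi(x)=U'(\ln|x|)/2$. Let $n$ be integers with $n\to\infty$ and
$N-n\to\infty$. We show that the points $\xi(x_i)-n$ converge in law to
$\Z+\frac12$.

Under $|x|^p\mu/m(p)$, the variable $s=\ln|x|$ has density proportional to
$e^{(p+1)s-U(s)}$. Integration by parts shows that $U'(s)$ has mean $p+1$, that
its variance $\epsilon_p$ is the mean of $U''(s)$, and that its covariance with
$s$ is one. The law of $s$ escapes to $+\infty$ as $p\to\infty$, so
$\epsilon_p\to0$ and $M''(p)\ge1/\epsilon_p\to\infty$. The argument of
Sec.~III\,A now shows that $G$ is an injective compact perturbation of the
identity. Hence (\ref{riesz}) holds.

For a bounded set $B$, let $D=\{x:\xi(x)-n\in B\}$. Chebyshev's inequality
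gives
\[
\int_De_j^2\,d\mu\le\frac{\epsilon_{2j}}{4\,\mathrm{dist}(j+\frac12-n,B)^2}.
\]
If $B$ is at positive distance from $\Z+\frac12$, the sum of these bounds over
$j$ tends to zero. By (\ref{riesz}), so does $\rho_N(D)$.

If $B$ is a short interval around a fixed half-integer $j_0+\frac12-n$, the sum
over $j\ne j_0$ tends to zero, while $\int_De_{j_0}^2d\mu\to1$. The largest
eigenvalue of $\mathcal P_N$ restricted to $D$ then tends to one. By
(\ref{riesz}) and the min-max principle, the sum of the other eigenvalues tends
to zero. So $D$ contains exactly one point with probability tending to one,
which proves the claim.

\section{Results and discussion}

Sections II--IV establish the following two theorems.

\begin{theorem}
Let $\mu$ be an $N$-independent positive measure on $\R$ with finite moments
and unbounded support. Let $\gamma>0$ and $|\kappa|\le1$. The following are
equivalent.
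\begin{enumerate}
\item[(i)] For some $\alpha>0$, the ensemble (\ref{jpd}) is critical at the
scale $N^\alpha$, with parameters $\gamma,\kappa$.
\item[(ii)] The same holds for every $\alpha>0$.
\item[(iii)] $M''(p)\to\gamma/4$ and $S(p)\to\kappa$ as $p\to\infty$.
\end{enumerate}
When these hold, the ensemble is critical at a scale $R_N\to\infty$ if and only
if $2N-p_N\to\infty$, where $M'(p_N)=\ln R_N$. The phase $\phi_N$ can be taken
to be the fractional part of $p_N/4$.
\end{theorem}

\begin{theorem}
Let $\mu=e^{-V}dx$ have finite moments, with $V$ measurable and locally
bounded. Let $\gamma>0$ and $|\kappa|<1$. The locally uniform limit
(\ref{Klim}) holds with $R_N=N^\alpha$, for some $\alpha>0$ and some phases, if
and only if $V$ satisfies (\ref{C1}) and (\ref{C2}). It then holds at every
scale $R_N\to\infty$ with $2N-p_N\to\infty$. For $\kappa=0$, the limit is
(\ref{theta}).
\end{theorem}

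Section V gives sufficient conditions for the two neighboring regimes.

\begin{theorem}
Let $V$ be even and continuous, and let $U(s)=V(e^s)$ be convex and $C^2$, with
$U'(+\infty)=\infty$.
\begin{enumerate}
\item[(a)] Under (\ref{rv}), the sine kernel limit (\ref{sine}) holds with the
density (\ref{sigma}) at every scale $R_N\to\infty$ satisfying (\ref{range2}).
This includes $R_N=N^\alpha$ whenever $\alpha\delta<1$.
\item[(b)] Suppose that $U''$ is bounded and tends to zero at $+\infty$. For
integers $n\to\infty$ with $N-n\to\infty$, the points $U'(\ln|x_i|)/2-n$
converge in law to $\Z+\frac12$.
\end{enumerate}
\end{theorem}

The potential (\ref{MIV}) satisfies (\ref{C1}). By (\ref{b}), its unfolded
variable can be taken to be $\zeta=\gamma^{-1}\ln|2x|-\frac14$, up to an
$N$-dependent integer. As $\gamma\to0$, the first line of (\ref{theta}) equals
$K^C\,[1+O(e^{-2\pi^2/\gamma})]$, which recovers the result of \cite{MI}. The
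exact density in the variable $u$ is $\theta_3(2\pi\zeta)/\gamma|u|+o(1)$, and
it oscillates with $\ln N$. For fixed $\gamma$, the CB scaling therefore gives
a circle of limit points, and the phase in (\ref{unfold}) cannot be omitted.
This oscillation lies in the terms neglected in \cite{MI}.

The critical class is much larger than the solvable examples. One may add
$\ln^a(2+|x|)$ to (\ref{MIV}) for any $a<2$, or any locally bounded measurable
function that vanishes at infinity. By (\ref{L}), the discrete weights
$\sum_{n\in\Z}e^{-V(n)}\delta_n$ with these potentials are critical too. On the
other hand, the growth condition $V\sim(2/\gamma)\ln^2|x|$ is not sufficient.
Adding the bounded term $\sin\ln(2+|x|)$ destroys (\ref{L}), and with it the
convergence to $\mathcal X_{\gamma,0}$.

Theorem 3(a) covers densities $x^{-1+\delta}$ with $0<\delta<1$, including
slowly varying corrections. For these potentials it answers the question raised
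at the end of \cite{MI}. When $\alpha\delta<1$, the density in the CB variable
diverges, and the unfolded kernel tends to the sine kernel. For the pure power
$V=|x|^\delta$, strong asymptotics of the polynomials were already available
\cite{km}.

For the potentials of \cite{choi}, $U''(s)$ is asymptotic to a multiple of
$s^{\lambda-1}$. Their tail statistics are therefore those of the sine kernel
for $\lambda>1$, critical for $\lambda=1$, and those of a rigid lattice for
$0<\lambda<1$. The intermediate behavior observed numerically in \cite{choi}
concerns a fixed part of the spectrum, and for $\lambda\ne1$ it does not
persist in the scaling (\ref{CB}).

We have treated only unitary symmetry and weights independent of $N$. The
orthogonal and symplectic ensembles, and the $N$-dependent potentials that
produce integrable power law tails, are outside the scope of these theorems.

\end{document}
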